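\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{The High-SNR Capacity Region of Many-to-One Interference Channels with Separated Signal Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian many-to-one interference channel with $K$ interferers, any subset of which knows the primary message. For fixed $K$, the entire capacity region is determined up to a gap that vanishes as the signal and noise levels of the links move apart. This happens at high SNR for all link-strength exponents outside finitely many hyperplanes. If cognitive users are present, we also require the noise level of each to lie below the signal level of another transmitter that knows the primary message. The weighted sum capacity is that of the deterministic model with one correction: half the entropy of the local weights is charged wherever a primary layer begins. Layered lattice codes with dirty-paper coding attain this value. Without either assumption, the same scheme is within $3.75$ bits per user of the capacity region, for any number of users, any gains and any set of cognitive users.
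\end{abstract}

\section{Introduction}
In the information-theoretic model of cognitive radio \cite{DMT}, a secondary transmitter knows the message of a primary user and can both help it and code around it. When many secondary links share the band, their signals add up at the primary receiver. The many-to-one interference channel isolates this effect: $K$ users disturb one receiver and do not disturb each other.

Lattice codes are useful here because a sum of lattice codewords occupies little more room than one codeword. Bresler, Parekh and Tse \cite{BPT} used this fact, together with a deterministic model, to approximate the capacity region of the non-cognitive channel. Their gap is of order $K\log K$ bits per user. Zhu and Gastpar \cite{ZG} gave a compute-and-forward scheme for the channel in which either all or none of the interferers know the primary message. For the symmetric non-cognitive channel with sufficiently strong interference, they obtained a half-bit gap for every $K$, and the exact capacity under a second condition. In both cases every user is at or near its interference-free rate. This leaves open how good lattice alignment is when the users have to compete.

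The main contribution of this paper is an asymptotically exact answer for the whole capacity region. Theorem~\ref{thm:exact} gives a closed formula for every weighted sum capacity and shows that layered lattice codes attain it. For fixed $K$, the error tends to zero as the signal and noise levels separate, uniformly over normalized weights. Any set of interferers may be cognitive, subject to the condition (\ref{eq:cond}) on their noise levels. Theorem~\ref{thm:gap} treats all remaining cases approximately. It shows that the same scheme is within $3.75$ bits per user for every $K$, all gains and every cognitive set.

The basic idea is to account for carries. In the deterministic model, aligned signals add level by level, so the primary user can start right above them. Over the reals their powers add. If the users in a layer hold fractions $\lambda_k$ of its power, user $k$ stops $\frac12\log(1/\lambda_k)$ bits short of the top. With the best fractions, the weighted loss is half an entropy. Our converse shows that no code avoids this loss. It describes a code by its minimum mean-square error (MMSE) at every noise level, and charges the loss each time the normalized MMSE of the interference drops.

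Several other results are known for this network. Jovi\v{c}i\'c, Wang and Viswanath \cite{JWV} approximate the region for weak cross links. The sum capacity is known in regimes where Gaussian codebooks suffice \cite{AV,CJ,PBC,GCB}. The two-user cognitive channel is treated in \cite{RTD}, and cumulative message sharing in \cite{MTD}. Our scheme combines the layering of \cite{BPT}, the decoding of sums \cite{NG,NCL} and dirty-paper coding \cite{Costa}; the last two were combined for this channel in \cite{ZG}. The I-MMSE relation \cite{GSV} was applied to interference in \cite{BPS}, and a scale-by-scale study of the entropy of sums appears in \cite{Hochman}.

The paper is organized as follows. Section~\ref{sec:model} gives the model and Section~\ref{sec:bounds} the converse tools. Section~\ref{sec:main} presents the scheme and the high-SNR capacity region. Section~\ref{sec:gap} treats arbitrary gains.

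Logarithms are to base $2$. We write $[a:b]=\{a,\ldots,b\}$, $[x]^+=\max\{x,0\}$ and $\log^+x=[\log x]^+$. The length of a set $B\subset\mathbb R$ is $|B|$, and $H(\lambda)$ is the entropy of a probability vector $\lambda$.

\section{System Model and Problem Statement}\label{sec:model}
The channel of \cite{ZG} has outputs $\ve x_0+\sum_{k\ge1}b_k\ve x_k+\ve z_0$ and $h_k\ve x_k+\ve z_k$, $k\in[1:K]$. The noise vectors are independent and standard Gaussian in $\mathbb R^n$, and each input has power $P$. We take the gains to be nonzero. After rescaling, the channel becomes
\begin{equation}
\ve y_0=\sum_{k=0}^K\ve x_k+\ve z_0,\qquad \ve y_k=\ve x_k+\sqrt{N_k}\,\ve z_k,\qquad \E\norm{\ve x_k}^2\le nQ_k,
\end{equation}
where $Q_0=P$, $N_0=1$, and $Q_k=b_k^2P$, $N_k=b_k^2/h_k^2$ for $k\ge1$.

\begin{definition}[Cognitive set]
The messages $W_0,\ldots,W_K$ are independent and uniform, and Receiver $k$ wants $W_k$. Given $\mathcal G\subseteq[1:K]$, the input $\ve x_k$ is a function of $(W_k,W_0)$ if $k\in\mathcal G$, and of $W_k$ otherwise. We put $\mathcal G_0:=\mathcal G\cup\{0\}$. The capacity region under vanishing average error probability is $\mathcal C$.
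\end{definition}

The two channels of \cite{ZG} are $\mathcal G=\emptyset$ and $\mathcal G=[1:K]$.

\begin{definition}[Levels]
A power $4^x$ is said to be at \emph{level} $x$. The noise and signal levels of user $k$ are $l_k:=\frac12\log N_k$ and $u_k:=\frac12\log Q_k$. For $k\ge1$, its \emph{window} is $\mathcal I_k:=[l_k,u_k]$, which is empty if $u_k<l_k$. The channel is \emph{$\Delta$-separated} if $l_k<u_k$ for all $k\in[0:K]$ and these $2K+2$ numbers are pairwise at least $\Delta$ apart.
\end{definition}

The strongest transmitter that knows $W_0$ is denoted by $\hat k$. Its level, and the level reached by beamforming, are
\[
\hat u:=u_{\hat k}=\max_{k\in\mathcal G_0}u_k,\qquad u_*:=\log\sum_{k\in\mathcal G_0}2^{u_k}.
\]
For weights $\mu\in(0,\infty)^K$, let $\norm\mu:=1+\sum_k\mu_k$ and
\[
C(\mu):=\max_{R\in\mathcal C}\Big(R_0+\sum_{k\ge1}\mu_kR_k\Big).
\]
An achievable region is \emph{within $g$ bits per user} if it contains $([R_k-g]^+)_k$ for every $R\in\mathcal C$. Suppose the region is closed, convex and closed under lowering rates. By the separating hyperplane theorem, it then suffices that its weighted sum rate be at least $C(\mu)-g\norm\mu$ for all $\mu$.

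\section{Extensions of Conventional Converse Bounds}\label{sec:bounds}
Let $\ve z$ be an independent standard Gaussian vector. The \emph{profile} of a random vector $\ve v$ with finite power is
\[
\rho_{\ve v}(x):=\frac{1}{n4^x}\,\E\norm{\ve v-\E[\ve v\mid\ve v+2^x\ve z,W_0]}^2\in[0,1].
\]
In these units the I-MMSE relation \cite{GSV} reads
\begin{equation}\label{eq:immse}
\frac1nI(\ve v;\ve v+2^x\ve z\mid W_0)=\int_x^\infty\rho_{\ve v}.
\end{equation}
Thus $\rho_{\ve v}(x)$ measures how much of level $x$ is occupied by $\ve v$. For any $\mathcal G$, the inputs are independent given $W_0$, so the following lemma applies to them.

\begin{lemma}\label{lem:stam}
Let finitely many vectors $\ve x_k$ be independent given $W_0$. Let $\rho_k$ be their profiles and $\rho$ the profile of their sum. There are measurable functions $\theta,c_k\ge0$ such that, for all $x$, $k$ and $d\ge0$,
\begin{equation}\label{eq:theta}
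\theta(x)+\sum_kc_k(x)\le\rho(x),\qquad \rho_k(x-d)\le\theta(x)+4^dc_k(x).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stam}.
\end{IEEEproof}

Two consequences are classical. For every $k$ and every probability vector $\lambda$,
\begin{equation}\label{eq:stam}
\rho_k(x)\le\rho(x),\qquad \sum_{k:\lambda_k>0}\lambda_k\,\rho_k\big(x+\tfrac12\log\lambda_k\big)\le\rho(x).
\end{equation}
The second is a form of Stam's inequality \cite{Stam,Blachman}. Section~\ref{sec:main} uses only (\ref{eq:stam}), while Section~\ref{sec:gap} needs the full lemma.

\begin{proposition}\label{prop:rates}
Let $\ve s$ be the sum of the inputs of a code, possibly with an independent Gaussian vector added. Let $\rho$ be its profile and $J(x):=\frac1nI(W_0;\ve s+2^x\ve z)$. Then
\begin{align}
\int_x^\infty\rho_k&\le\tfrac12\log(1+4^{u_k-x}),\label{eq:tail}\\
J(x)&\le J(x')+\int_x^{x'}(1-\rho),&&x\le x',\label{eq:J}\\
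J(x)+\int_x^\infty\rho_k&\le\tfrac12\log(1+4^{u_*-x}),&&k\in\mathcal G_0.\label{eq:top}
\end{align}
Up to terms that vanish along a reliable sequence of codes,
\begin{equation}\label{eq:fano}
R_0\le\frac1nI(W_0;\ve y_0),\qquad R_k\le\int_{l_k}^\infty\rho_k\quad(k\ge1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Inequality (\ref{eq:tail}) is (\ref{eq:immse}) with the Gaussian capacity bound. Let $\rho'\le1$ be the profile of $\ve s$ defined without conditioning on $W_0$. Then $J(x)=\int_x^\infty(\rho'-\rho)$, which gives (\ref{eq:J}).

Next let $\ve v=\sum_{k\in\mathcal G_0}\ve x_k$, whose power is at most $4^{u_*}$. Since $\ve s-\ve v$ is independent of $(W_0,\ve v)$, we have $nJ(x)\le I(W_0;\ve v+2^x\ve z)$. Also $\rho_k\le\rho_{\ve v}$ for $k\in\mathcal G_0$. So the left side of (\ref{eq:top}) is at most $\frac1nI(\ve v;\ve v+2^x\ve z)$, and (\ref{eq:top}) follows. Finally, (\ref{eq:fano}) follows from Fano's inequality and $I(W_k;\ve y_k)\le I(\ve x_k;\ve y_k|W_0)$.
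\end{IEEEproof}

For a given channel the Fano terms can be made arbitrarily small, and we omit them from now on.

\section{A Layered Lattice Scheme and the High-SNR Capacity Region}\label{sec:main}
\subsection{Layered Lattice Codes}
The signal at Receiver $0$ consists of interference layers $0,\ldots,m$ and primary layers $1,\ldots,m$. Primary layer $i$ lies between interference layers $i-1$ and $i$. User $k\ge1$ puts power $p_{ki}\ge0$ into interference layer $i$, and $p_{0i}=0$. Primary layer $i$ has power $q_i$, and Transmitter $k$ sends a fraction $a_{ki}\ge0$ of its amplitude. We require
\begin{equation}\label{eq:power}
\sum_ka_{ki}=1,\qquad a_{ki}=0\ \text{ for }k\notin\mathcal G_0,\qquad \sum_ip_{ki}+\sum_ia_{ki}^2q_i\le Q_k.
\end{equation}
The power of interference layer $i$, and the powers beneath it at Receivers $0$ and $k$, are
\[
V_i:=\sum_kp_{ki},\qquad F_i:=1+\sum_{j<i}V_j+\sum_{j\le i}q_j,\qquad M_{ki}:=N_k+\sum_{j<i}p_{kj}+\sum_{j\le i}a_{kj}^2q_j.
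\]
Receiver $0$ works downwards. It decodes only the sum of each interference layer, and treats layer $0$ as noise. A cognitive user precodes each of its layers against the primary layers above it. Receiver $0$ has already decoded those, so the precoding does not disturb the alignment.

\begin{theorem}\label{thm:ach}
For any $m\ge0$ and any parameters satisfying (\ref{eq:power}), the rates
\begin{align}
R_0&\le\sum_{i=1}^m\frac12\log\Big(1+\frac{q_i}{F_i-q_i}\Big),\label{eq:R0}\\
R_k&\le\sum_{i:\,p_{ki}>0}\min\Big\{\frac12\log\Big(1+\frac{p_{ki}}{M_{ki}}\Big),\ \frac12\log^+\Big(\frac{p_{ki}}{V_i}+\frac{p_{ki}}{F_i}\Big)\Big\}\label{eq:Rk}
\end{align}
are achievable. For $i=0$ the second term of the minimum is omitted.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:ach}.
\end{IEEEproof}

Let $\mathcal R$ be the closed convex hull of these rate tuples and $C_{\rm lat}(\mu)$ its largest weighted sum rate.

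\subsection{Main Result}
Let $w(x):=\sum_{k\ge1}\mu_k1\{x\in\mathcal I_k\}$. The endpoints of the windows cut $[0,\hat u]$ into at most $2K+1$ closed intervals, which we call \emph{cells}. For a level $z$, put
\[
\mathcal U(z):=\{k\ge1:l_k<z<u_k\},\qquad w_z:=\sum_{k\in\mathcal U(z)}\mu_k,
\]
and define a probability vector $\lambda^z$ on $\mathcal U(z)\cup\{0\}$ by
\[
\lambda^z_k:=\frac{\mu_k}{\max\{1,w_z\}},\qquad \lambda^z_0:=[1-w_z]^+.
\]
For a union of cells $B$, let $\partial_-B$ be the set of lower ends of its components. Define
\begin{equation}\label{eq:Psi}
\Psi(\mu):=\max_B\Big\{|B|+\sum_{k\ge1}\mu_k|\mathcal I_k\setminus B|-\frac12\sum_{z\in\partial_-B}H(\lambda^z)\Big\}.
\end{equation}

\begin{theorem}\label{thm:exact}
For every $K$ there is a function $\epsilon_K(\Delta)$, tending to $0$ as $\Delta\to\infty$, with the following property. Suppose the channel is $\Delta$-separated and
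\begin{equation}\label{eq:cond}
\text{for every }k\in\mathcal G\text{ there is }j\in\mathcal G_0\setminus\{k\}\text{ with }l_k<u_j.
\end{equation}
Then, for all $\mu$,
\[
\Psi(\mu)-\epsilon_K(\Delta)\norm\mu\le C_{\rm lat}(\mu)\le C(\mu)\le\Psi(\mu)+\epsilon_K(\Delta)\norm\mu.
\]
In particular, $\mathcal R$ is within $2\epsilon_K(\Delta)$ bits per user of the capacity region.
\end{theorem}

We make some comments on this theorem.
\begin{itemize}
\item The set $B$ consists of the levels given to the primary user. For $\mathcal G=\emptyset$, dropping the entropy terms from (\ref{eq:Psi}) gives the weighted sum capacity of the deterministic model of \cite{BPT}, with real-valued level lengths.
\item Let $h_k^2P=P^{\alpha_k}$ and $b_k^2P=P^{\beta_k}$ up to constant factors, with $\alpha_k>0$. If the numbers $0,1,\beta_k,\beta_k-\alpha_k$ are all distinct, then $\Delta\to\infty$ as $P\to\infty$. The theorem then gives the constant term of the capacity region, as well as its generalized degrees of freedom.
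\item Condition (\ref{eq:cond}) is vacuous for the non-cognitive channel. It holds whenever $b_k^2<h_k^2P$ for all $k\in\mathcal G$, and in a separated channel it can fail only for $k=\hat k$. The converse does not use it.
\item Symmetric channels with $K\ge2$ are not separated, and $\Delta$ stays bounded if the gains are fixed while $P\to\infty$. For these cases we prove only the constant gap of Section~\ref{sec:gap}.
\end{itemize}

\subsection{On the Optimal Set $B$}
The maximum in (\ref{eq:Psi}) is found by dynamic programming over the cells, with two states per cell. For fixed $\mu$ and large $\Delta$, the best set contains the cells with $w<1$ and omits those with $w>1$. For example, let $K=2$, $0<l_1<l_2<u_1<u_2<u_0$ and $\mu_1,\mu_2<1<\mu_1+\mu_2$. Then $B=[0,l_2]\cup[u_1,u_0]$ and, as $\Delta\to\infty$,
\[
C(\mu)=u_0+(\mu_1+\mu_2-1)(u_1-l_2)-\tfrac12H(\mu_2,1-\mu_2)+o(1).
\]
When $|w-1|$ is of order $1/\Delta$ on a cell, the entropy terms can change the choice of $B$. Such weights are needed to describe the whole region, and the proof below includes them.

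The entropy terms can be large. Let $K\ge4$ be even and $\mathcal G=\emptyset$. Give $K/2$ users windows that contain $[0,u_0]$, and weights $2(1-\eta)/K$. Give the others disjoint windows inside $(0,u_0)$, and weights $2\eta$. For large $\Delta$, the best set is $[0,u_0]$ with the short windows removed. It has $K/2+1$ lower ends, each with $H(\lambda^z)\ge(1-\eta)\log(K/2)$. Since $\norm\mu\to2$ as $\eta\to0$, the deterministic region can exceed $\mathcal C$ by more than $\frac K8\log\frac K2$ bits per user. A gap of order $K\log K$ from that model is therefore unavoidable.

\subsection{Proof of Theorem~\ref{thm:exact}}
Throughout, $K$ is fixed and $o(1)$ refers to $\Delta\to\infty$.

\subsubsection{Achievability}
Let $[z_1,t_1],\ldots,[z_m,t_m]$ be the components of $B$ in increasing order, and put $t_0=-\infty$, $z_{m+1}=\infty$. Primary layer $i$ has power $q_i=4^{t_i}$ and is sent by Transmitter $\hat k$ alone. The exception is a layer with $t_i=l_{\hat k}$, which is sent by the transmitter $j$ that (\ref{eq:cond}) supplies for $\hat k$.

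User $k$ takes part in interference layer $i$ if its window meets $(t_i,z_{i+1})$. Write $z=z_{i+1}$ and, for finite $z$, $\pi_j=\lambda_j^z+1/\Delta$. The power of a participating user is
\[
p_{ki}=\begin{cases}Q_k,&u_k\le z,\\ 4^z\pi_k/\pi_0,&k\in\mathcal U(z).\end{cases}
\]
Each of these powers is within a factor $2\Delta$ of $4^y$ for one of the separated levels $y$. Different layers of one transmitter belong to different $y$. Hence Transmitter $k$ uses power at most $(1+o(1))Q_k$, and scaling all powers by $1-o(1)$ gives (\ref{eq:power}).

For $i\ge1$, separation also gives
\[
F_i=(1+o(1))4^{t_i},\qquad F_i-q_i\le(1+o(1))\,4^{z_i}\frac{\sum_j\pi_j}{\pi_0},
\]
with $\pi$ taken at $z_i$. The term $j=0$ covers a user with $u_k=z_i$, or the noise if $z_i=0$. Moreover,
\[
\max\{M_{ki},F_i\}\le(1+o(1))\,4^{\max\{l_k,t_i\}}.
\]
If $l_k\ne t_i$, this follows from $M_{ki}\le N_k+F_i$. If $l_k=t_i$, it holds because user $k$ does not send primary layer $i$. So in every layer it uses, including layer $0$, user $k$ gets rate at least $\frac12\log p_{ki}-\max\{l_k,t_i\}-o(1)$.

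Up to $o(1)\norm\mu$, the weighted sum rate is therefore at least $|B|+\sum_k\mu_k|\mathcal I_k\setminus B|$ plus, for each $z\in\partial_-B$, the term
\[
\frac12\sum_{k\in\mathcal U(z)}\mu_k\log\pi_k+\frac{1-w_z}2\log\pi_0-\frac12\log\sum_j\pi_j.
\]
The last summand is $o(1)$. If $w_z\le1$, the first two are at least $-\frac12H(\lambda^z)$. If $w_z>1$, they are at least $-\frac{w_z}2H(\lambda^z)+\frac{w_z-1}2\log\Delta$, which gives the same bound once $\Delta\ge K+1$. This proves the lower bound.

\subsubsection{Reductions for the converse}
Let $\Psi_0$ be the maximum in (\ref{eq:Psi}) without the entropy terms. Then
\begin{equation}\label{eq:Psi0}
\Psi_0=\int_{\mathbb R}w+\int_0^{\hat u}[1-w]^+,\qquad \Psi\ge\Psi_0-(K+1)\log(K+1).
\end{equation}
We may assume $\mu_k\le2$. Indeed, by (\ref{eq:Psi0}), for large $\Delta$ an optimal $B$ contains no cell of a window of weight $2$. Raising that weight by $t$ thus raises $\Psi$ by at least $t|\mathcal I_k|$, while it raises $C$ by at most $t(|\mathcal I_k|+o(1))$.

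It now suffices to show that every sequence of channels and such weights with $\Delta\to\infty$ has a subsequence along which $C(\mu)\le\Psi(\mu)+o(1)$. Pass to a subsequence on which $\mathcal G$ and the order of the levels are fixed and $\mu$ converges. Choose $A\to\infty$ so slowly that
\begin{equation}\label{eq:A}
A/\Delta\to0,\qquad A\,|\mu_k-\lim\mu_k|\to0\ \text{ for all }k.
\end{equation}
For each channel take a code with weighted sum rate $C(\mu)-o(1)$.

We treat most of the noise as one more user. Put $D=\Delta-\min_{k\ge0}l_k$ and write $\ve z_0=\ve x_{K+1}+2^{-D}\ve z$, with independent Gaussian terms. Give user $K+1$ the window $[-D,0]$ and the weight $2$. It satisfies (\ref{eq:tail}) with $u_{K+1}=0$, and $\int_{-D}^\infty\rho_{K+1}=D$. From now on $\ve s$, $w$ and $w_z$ include this user, but $\Psi$ and $\Psi_0$ do not. Then $R_0\le J(-D)$ and
\begin{equation}\label{eq:base}
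\Psi_0+2D=\int_{-D}^{\hat u}\max\{1,w\}+\int_{\hat u}^\infty w.
\end{equation}

\subsubsection{Removing the power constraints}
For each $k\ge1$ with $u_k<\hat u$, call $[u_k-A,u_k+A]$ a \emph{collar} and put $\nu_k=\min\{\mu_k,[1-w_{u_k}]^+\}$. Let $\mu_k(x)$ equal $\mu_k$ on $[l_k,u_k-A)$, $\nu_k$ on the collar, and $0$ elsewhere. Applying (\ref{eq:tail}) at both ends of the collar gives
\begin{equation}\label{eq:collar}
\mu_k\int_{l_k}^\infty\rho_k\le\int\mu_k(x)\rho_k(x)\,dx+(\mu_k-\nu_k)A+o(1).
\end{equation}
For the other users let $\mu_k(x)=\mu_k1\{x\in\mathcal I_k\}$. Put $\tilde w(x)=\sum_k\mu_k(x)$. On the collar of user $k$, $\tilde w$ is the median of $w_{u_k}$, $1$ and $w_{u_k}+\mu_k$. In each of the three cases,
\begin{equation}\label{eq:median}
\int_{\rm collar}\max\{1,\tilde w\}+(\mu_k-\nu_k)A=\int_{\rm collar}\max\{1,w\}.
\end{equation}

The contribution of the levels above $\hat u-A$ is
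\[
T:=J(\hat u-A)+\sum_{k\ge1:\,u_k\ge\hat u}\mu_k\int_{\max\{l_k,\hat u-A\}}^\infty\rho_k.
\]
Since $u_*=\hat u+o(1)$, (\ref{eq:J}) and (\ref{eq:top}) give
\[
J(\hat u-A)\le\int_{\hat u-A}^{\hat u+A}(1-\rho)+o(1),\qquad J(\hat u-A)+\int_{\hat u-A}^\infty\rho_{\hat k}\le A+o(1).
\]
Let $\eta=\min\{1,w_{\hat u}\}$, and let $\hat\mu=\mu_{\hat k}$, or $\hat\mu=0$ if $\hat k=0$. Use the first bound with weight $\eta$ and the second with weight $\max\{1-\eta,\hat\mu\}$. For the users with $u_k>\hat u$, use $\rho_k\le\rho$ below $\hat u+A$ and (\ref{eq:tail}) above it. As $\eta(1-\rho)+w_{\hat u}\rho\le w_{\hat u}$, we obtain
\begin{align}
T&\le2Aw_{\hat u}+A\max\{1-\eta,\hat\mu\}+\int_{\hat u+A}^\infty w+o(1)\nonumber\\
&=\int_{\hat u-A}^{\hat u}\max\{1,w\}+\int_{\hat u}^\infty w+o(1).\label{eq:T}
\end{align}
Apply (\ref{eq:J}) on $[-D,\hat u-A]$ and combine it with (\ref{eq:fano}) and (\ref{eq:base})--(\ref{eq:T}). The result is
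\begin{equation}\label{eq:deficit}
C(\mu)\le\Psi_0-\int_{-D}^{\hat u-A}e+o(1),
\end{equation}
where $e=\max\{1,\tilde w\}-(1-\rho)-\sum_k\mu_k(x)\rho_k$. Equivalently,
\begin{equation}\label{eq:e}
e=[\tilde w-1]^+(1-\rho)+[1-\tilde w]^+\rho+\sum_k\mu_k(x)(\rho-\rho_k).
\end{equation}
All three terms are nonnegative. If $\int e$ is unbounded, we are done by (\ref{eq:Psi0}). So assume $\int e=O(1)$.

\subsubsection{The cost of a drop in the profile}
Cut $[-D,\hat u-A]$ into \emph{pieces} at the lower ends of the windows and at both ends of each collar. Each piece has length at least $A$. On it the weights $\mu_k(x)$ are constant and converge along the sequence. Adjacent pieces differ in at most one weight.

Call a piece \emph{heavy}, \emph{critical} or \emph{light} according as $\lim\tilde w$ is greater than, equal to or less than $1$. For a piece $c$, let $y_c$ be $1$ if $c$ is heavy, $0$ if it is light, and the average of $\rho$ on $c$ if it is critical. Since $\int e=O(1)$, the average of $\rho$ on $c$ is $y_c+o(1)$ in all three cases. Let $e'$ be the third term of (\ref{eq:e}) on critical pieces, and $e'=e$ on the others.

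Suppose that $c$ is not light and that the next piece above it, $c'$, is not heavy. Only for such pairs can $y_c$ exceed $y_{c'}$. By the median property, $\tilde w$ never steps down from above $1$ to below $1$, so one of the two pieces is critical. Let $\lambda=\lambda(c)$ be its limiting weight vector, which is a probability vector. If both are critical, their limits agree. On $c\cup c'$ we have
\begin{equation}\label{eq:elambda}
e'\ge(1-o(1))\,e_\lambda,\qquad e_\lambda:=\sum_k\lambda_k(\rho-\rho_k)\ge0.
\end{equation}
On a critical or heavy piece, this holds because the limiting weights dominate $\lambda$. On a light piece one weight, say that of user $j$, falls short. The term $(1-\tilde w)\rho\ge(1-\tilde w)(\rho-\rho_j)$ makes up the difference.

Now define
\[
\Gamma(x):=\sum_{k:\lambda_k>0}\lambda_k\int_{x+\frac12\log\lambda_k}^x\rho_k.
\]
By (\ref{eq:stam}), $\Gamma'\ge-e_\lambda$ almost everywhere. Hence
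\begin{equation}\label{eq:potential}
\int_x^{x'}e_\lambda\ge[\Gamma(x)-\Gamma(x')]^+\qquad\text{for }x<x'.
\end{equation}
By (\ref{eq:elambda}), the averages of $\rho-\rho_k$ on $c$ and on $c'$ are $o(1)$ whenever $\lambda_k>0$. The shifts in $\Gamma$ are fixed, while the lengths of the pieces tend to infinity. So the average of $\Gamma$ on $c$ is $\frac12H(\lambda)y_c+o(1)$, and likewise on $c'$.

Choose a uniformly distributed point in every piece. Apply (\ref{eq:potential}) between the points of each such pair $c,c'$; these intervals are disjoint. Taking expectations and using Jensen's inequality, we get
\begin{equation}\label{eq:discrete}
\int e\ge\sum_{c\ \rm critical}|c|\Big([\tilde w-1]^+(1-y_c)+[1-\tilde w]^+y_c\Big)+\frac12\sum_{(c,c')}H(\lambda(c))[y_c-y_{c'}]^+-o(1).
\end{equation}

\subsubsection{Rounding}
Replace every $y_c$ by $1\{y_c>\zeta\}$, with one $\zeta$ uniform on $(0,1)$. This preserves the expectation of both sums in (\ref{eq:discrete}). Hence (\ref{eq:discrete}) also holds for some values $y_c\in\{0,1\}$ that equal $1$ on heavy pieces and $0$ on light ones.

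Each cell contains exactly one piece that is not a collar. Let $B$ be the union of the cells for which this piece has $y_c=0$. A cell exceeds its piece by at most $2A$ in length, and $A|w-1|\to0$ on it if the piece is critical, by (\ref{eq:A}). So the first sum in (\ref{eq:discrete}) is at least
\[
\int_B[w-1]^++\int_{[0,\hat u]\setminus B}[1-w]^+-o(1)=\Psi_0-|B|-\sum_{k=1}^K\mu_k|\mathcal I_k\setminus B|-o(1).
\]

Let $z\in\partial_-B$. The nearest non-collar pieces below and above $z$ have values $1$ and $0$. This includes $z=0$, where the lower piece is heavy. There are two cases.
\begin{itemize}
\item If $z=l_k$ with $k\ge1$, then $w$ increases at $z$. So both pieces are critical, and their limiting weights are those of $\mathcal U(z)$.
\item If $z=u_k$ with $k\in[1:K+1]$, then $\lim w_z\le1\le\lim(w_z+\mu_k)$. So the collar is critical, with $\lim\nu_k=1-\lim w_z$, and the value drops from $1$ to $0$ at one of its ends.
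\end{itemize}
In either case the second sum in (\ref{eq:discrete}) contains a term $\frac12H(\lambda^z)+o(1)$, and different $z$ give different terms. Substituting into (\ref{eq:deficit}) yields $C(\mu)\le\Psi(\mu)+o(1)$. This completes the proof.

\section{Channels with Arbitrary Gains}\label{sec:gap}
Without separation the layers may be short, and their number may grow with $K$. To obtain a gap independent of $K$, we must avoid losing a constant in each layer. We therefore keep track of the carry of each user separately.

Let $\delta_k:=\frac12\log^+(1/\mu_k)$. For an open set $B\subseteq\mathcal I_0:=(0,u_*)$, define
\[
\mathcal A_k(B):=\{y\in\mathcal I_k:[y,y+\delta_k]\cap B=\emptyset\},\qquad \phi(B):=|B|+\sum_{k\ge1}\mu_k|\mathcal A_k(B)|.
\]
Let $\Phi(\mu):=\sup_B\phi(B)$. Finite unions of intervals give the same supremum, because dropping components of $B$ only enlarges the sets $\mathcal A_k$.

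\begin{theorem}\label{thm:gap}
For every $K$, $P$ and $\mathcal G$, all nonzero gains and all $\mu$,
\[
\Phi(\mu)-2.52\norm\mu\le C_{\rm lat}(\mu)\le C(\mu)\le\Phi(\mu)+1.23\norm\mu.
\]
In particular, $\mathcal R$ is within $3.75$ bits per user of the capacity region.
\end{theorem}

The cognitive set enters $\Phi$ only through $u_*$. So, up to $3.75$ bits per user, cognition is equivalent to raising the primary power to $P(1+\sum_{k\in\mathcal G}|b_k|)^2$.

\begin{IEEEproof}
Let $\kappa:=1/\ln4<0.722$.

\emph{Converse.} We may assume $\mu_k\le1$. Indeed, if $\mu_k=1$, removing $\mathcal I_k$ from $B$ does not lower $\phi$. Raising this weight by $t$ thus raises $\Phi$ by at least $t|\mathcal I_k|$, while it raises $C$ by at most $t(|\mathcal I_k|+\frac12)$. We now have $\mu_k4^{\delta_k}=1$.

Apply Lemma~\ref{lem:stam} to the inputs. Outside $\mathcal I_0$, redefine $\theta=1$ and $c_k=0$. The second inequality in (\ref{eq:theta}) then still holds at every level. Proposition~\ref{prop:rates} gives
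\begin{equation}\label{eq:start}
R_0\le\int_{\mathcal I_0}(1-\theta)-\sum_{k\ge1}\int c_k+\frac12,\qquad R_k\le\int_{\mathcal I_k}\rho_k+\frac12.
\end{equation}

For a function $0\le f\le1$, let $\bar f(x):=\kappa^{-1}\int_0^\infty f(x-t)4^{-t}dt$. Then $\bar f$ is continuous, $\int\bar f=\int f$, and $4^x\bar f(x)$ is nondecreasing. The averaging kernel has mean $\kappa$, so $\int_{\mathcal I}f\le\int_{\mathcal I}\bar f+\kappa$ on every bounded interval $\mathcal I$.

Averaging (\ref{eq:theta}) shows that, for $0\le d\le\delta_k$,
\[
\bar\rho_k(y)\le\bar\theta(y+d)+4^d\bar c_k(y+d)\le\bar\theta(y+d)+4^{\delta_k}\bar c_k(y+\delta_k).
\]
Minimize over $d$, multiply by $\mu_k$ and integrate over $\mathcal I_k$. The last term contributes at most $\int c_k$, which cancels in (\ref{eq:start}). Therefore
\[
R_0+\sum_k\mu_kR_k\le\int_{\mathcal I_0}(1-\bar\theta)+\sum_k\mu_k\int_{\mathcal I_k}\min_{[y,y+\delta_k]}\bar\theta\;dy+\Big(\frac12+\kappa\Big)\norm\mu.
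\]
Let $B_\zeta=\{x\in\mathcal I_0:\bar\theta(x)<\zeta\}$. If the minimum above is at least $\zeta$, then $y\in\mathcal A_k(B_\zeta)$. So the integrals sum to at most $\int_0^1\phi(B_\zeta)\,d\zeta\le\Phi(\mu)$, which proves the upper bound.

\emph{Making room for the carries.} Let $B$ have components $(s_1,t_1),\ldots,(s_m,t_m)$ in increasing order, and put $t_0=-\infty$, $s_{m+1}=\infty$. Let $\tau_{ki}=\min\{u_k,s_{i+1}-\delta_k\}$. Call user $k$ \emph{active} in layer $i$ if $\tau_{ki}>\max\{l_k,t_i\}$. Then
\[
|\mathcal A_k(B)|=\sum_{i=0}^m\big[\tau_{ki}-\max\{l_k,t_i\}\big]^+.
\]
We claim that, at a loss of at most $\kappa\sum_k\mu_k$ in $\phi$, we can arrange
\begin{equation}\label{eq:kraft}
Z_i:=\sum_{k\ {\rm active\ in}\ i}4^{\tau_{ki}-s_{i+1}}\le1\qquad\text{for }0\le i<m.
\end{equation}

Let $G(x)=\sum_{k\ge1}4^{u_k-x}1\{x\ge u_k+\delta_k\}$, so that $\int G\le\kappa\sum_k\mu_k$. Consider $\phi(B)-\int_BG$. Except at finitely many points, its derivative in $s=s_{i+1}$ is
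\[
-1+G(s)+\sum_{k\ {\rm active}:\ s-\delta_k<u_k}\mu_k\ \ge\ Z_i-1,
\]
because $4^{-\delta_k}\le\mu_k$. Process the components from the bottom up. Raise $s_{i+1}$ to the first point below $t_{i+1}$ at which $Z_i\le1$; if there is such a point, there is a first one, as $Z_i$ is lower semicontinuous. Otherwise shrink the component to nothing and delete it. These moves do not lower $\phi(B)-\int_BG$, and they do not affect (\ref{eq:kraft}) for earlier layers. The claim follows.

\emph{Achievability.} In Theorem~\ref{thm:ach}, take $a_{ki}=2^{u_k-u_*}$ for $k\in\mathcal G_0$ and
\[
q_i=\tfrac13(4^{t_i}-4^{s_i}),\qquad p_{ki}=\tfrac134^{\tau_{ki}}(1-4^{t_i-s_{i+1}})\quad\text{for active }k.
\]
The other $p_{ki}$ are zero. By (\ref{eq:kraft}), $3V_i\le4^{s_{i+1}}-4^{t_i}$, and these bounds telescope with the $q_i$. For each transmitter, its share of the primary layers, its highest own layer and its remaining own layers each use at most $Q_k/3$. So (\ref{eq:power}) holds. Telescoping also gives
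\[
3(F_i-q_i)\le3+4^{s_i},\qquad 3F_i\le3+4^{t_i},\qquad 3M_{ki}\le3N_k+4^{t_i}.
\]

Let $g_k(x)=\frac12\log(1+3\cdot4^{[l_k]^+-x})$. This function is positive and decreasing, and $g_k([l_k]^+)=1$. Term $i$ of (\ref{eq:R0}) is at least $t_i-s_i-g_0(s_i)+g_0(t_i)$. Hence we achieve $R_0\ge|B|-1$.

Let user $k$ be active in a layer $i\ge1$, and put $y=\max\{l_k,t_i\}\ge[l_k]^+$. Both terms of the minimum in (\ref{eq:Rk}) are at least
\[
\frac12\log\Big(\frac{3p_{ki}}{4^{s_{i+1}}-4^{t_i}}+\frac{3p_{ki}}{3\cdot4^{[l_k]^+}+4^{t_i}}\Big)\ge\tau_{ki}-y-g_k(y)+g_k(s_{i+1}).
\]
The intervals $(y,s_{i+1})$ are disjoint, so these layers lose at most one bit in total. Layer $0$ loses at most $\frac12\log3$. Thus we achieve $R_k\ge|\mathcal A_k(B)|-1.793$. Adding the loss $\kappa$ from the previous step proves the lower bound.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:stam}}\label{app:stam}
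We use an orthogonal decomposition of the score, as Madiman and Barron do in \cite{MB}. The claims are linear, so we may fix the value of $W_0$ and average afterwards. In this appendix $\langle\ve a,\ve b\rangle=\frac1n\E[\ve a^T\ve b]$, and $\norm\cdot$ is the corresponding norm.

Fix $x$, let $\ve y=\sum_k\ve x_k+2^x\ve z$, and define
\[
\ve f=\E[\ve z|\ve y],\qquad \ve g=\E[\ve f|\ve z],\qquad \ve f_k=\E[\ve f|\ve x_k,\ve z]-\ve g.
\]
Then $\norm{\ve f}^2=\langle\ve z,\ve g\rangle=1-\rho(x)$. Put
\[
\theta(x)=\norm{\ve z-\ve g}^2=1-2\norm{\ve f}^2+\norm{\ve g}^2,\qquad c_k(x)=\norm{\ve f_k}^2.
\]
These are measurable in $x$ by Bayes' formula and Fubini's theorem. By independence, $\ve g$ and the $\ve f_k$ are projections of $\ve f$ onto mutually orthogonal subspaces. Hence $\norm{\ve g}^2+\sum_k\norm{\ve f_k}^2\le\norm{\ve f}^2$, which is the first claim.

Let $\tau=4^{-d}$ and $\ve z'=\sqrt\tau\,\ve z+\sqrt{1-\tau}\,\ve z''$, with $\ve z''$ independent and standard Gaussian. Put $\ve y'=\ve x_k+2^{x-d}\ve z'$ and $\ve h=\E[\ve z'|\ve y']$. Then $\norm{\ve h}^2=1-\rho_k(x-d)$, and $\ve y-\ve y'$ is independent of $\ve y'$.

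The scores of $\ve y$ and $\ve y'$ are $-2^{-x}\ve f$ and $-2^{d-x}\ve h$. The score of an independent sum is the conditional expectation of the score of a summand \cite{Blachman}. So $\E[\ve h|\ve y]=\sqrt\tau\,\ve f$, and $\langle\ve h,\ve f\rangle=\sqrt\tau\norm{\ve f}^2$.

Split $\ve h$ into the orthogonal parts $\ve h_0=\E[\ve h|\ve z']$ and $\ve h_1=\ve h-\ve h_0$. The maximal correlation of $\ve z$ and $\ve z'$ is $\sqrt\tau$ \cite{Gebelein}, and $\ve h_0$ has mean zero. Therefore
\[
\langle\ve h_0,\ve f\rangle=\langle\ve h_0,\ve g\rangle\le\sqrt\tau\norm{\ve h_0}\norm{\ve g}.
\]
Also, $\ve h_1$ is a function of $(\ve x_k,\ve z,\ve z'')$ with $\E[\ve h_1|\ve z,\ve z'']=0$, so $\langle\ve h_1,\ve f\rangle=\langle\ve h_1,\ve f_k\rangle$. Together these give
\[
2\norm{\ve f}^2\le2\norm{\ve h_0}\norm{\ve g}+\frac{2}{\sqrt\tau}\norm{\ve h_1}\norm{\ve f_k}\le\norm{\ve h}^2+\norm{\ve g}^2+\frac{\norm{\ve f_k}^2}\tau.
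\]
Rearranging gives the second claim.

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
We use lattice Gaussian shaping \cite{LB} and analyze it by the random binning method of \cite{YAG}. Siegel's theorem \cite{Siegel} states that a Haar-random lattice $\Lambda\subset\mathbb R^n$, $n\ge2$, of covolume $v$ satisfies
\begin{equation}\label{eq:siegel}
\E\sum_{\ve t\in\Lambda\setminus\{\ve0\}}f(\ve t)=\frac1v\int f
\end{equation}
for every measurable $f\ge0$. If a term of (\ref{eq:Rk}) is zero, we set that power to zero, which lowers no other rate. By continuity we may also assume that the power constraints are strict.

\subsubsection*{Codebooks}
Primary layer $i$ uses an independent Gaussian codebook of power $q_i$, with transmitted codeword $\ve x_{0i}$. Interference layer $i$ uses an independent Haar-random lattice $\Lambda_i$ of covolume $v=(2\pi e\sigma_i^2)^{n/2}$. Here $\sigma_i^2$ is slightly larger than $V_iF_i/(V_i+F_i)$ for $i\ge1$, and $\sigma_0^2$ is small.

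Fix $k$ and $i$ with $p=p_{ki}>0$, and let $M=M_{ki}$. For any rate $r$ below term $i$ of (\ref{eq:Rk}), we can choose $\sigma_i^2$ and an auxiliary rate $r'\ge0$ such that
\begin{equation}\label{eq:rr}
\frac{pM}{p+M}<4^{r'}\sigma_i^2,\qquad 4^{r+r'}\sigma_i^2<p.
\end{equation}
Give every point of $\Lambda_i$ two independent uniform labels: a message label with $2^{nr}$ values and an auxiliary label with $2^{nr'}$ values. Write $\ve u\in\mathbb R^n$ as $\ve d+\ve t$, with $\ve d$ in the Voronoi cell and $\ve t\in\Lambda_i$. The \emph{hash} of $\ve u$ consists of $\ve d$ and the two labels of $\ve t$. Its range has measure $L=v2^{n(r+r')}$.

\subsubsection*{Encoding}
Let $\gamma_{ki}=p_{ki}/(p_{ki}+M_{ki})$ and define
\[
\boldsymbol\xi_{km}=\ve0,\qquad \boldsymbol\xi_{k,i-1}=(1-\gamma_{ki})\boldsymbol\xi_{ki}+a_{ki}\ve x_{0i}.
\]
The vector $\boldsymbol\xi_{ki}$ depends only on the primary layers $j>i$, and it vanishes for non-cognitive users.

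A uniform dither $\ve d_{ki}$ and a uniform auxiliary label are shared by all terminals. Together with the message of this layer, they specify a hash value. The encoder draws $\ve u_{ki}$ from $\mathcal N(\gamma_{ki}\boldsymbol\xi_{ki},p\ve I)$ conditioned on that value, and sets $\ve x_{ki}=\ve u_{ki}-\gamma_{ki}\boldsymbol\xi_{ki}$. In unused layers both vectors are zero. Transmitter $k$ sends the sum of its own layers and $\sum_ia_{ki}\ve x_{0i}$.

\subsubsection*{An ideal system}
Suppose instead that the $\ve x_{ki}\sim\mathcal N(\ve0,p_{ki}\ve I)$ are drawn independently of everything else, and the hash values are computed from them. The law of $\ve u_{ki}$ given its hash is the same in both systems. So the two systems are close in total variation if each computed hash is nearly uniform given the lattices, labels and primary codewords.

Let $f$ be the density of $\mathcal N(\gamma_{ki}\boldsymbol\xi_{ki},p\ve I)$, set to zero where it exceeds $2^{n\varepsilon}(2\pi ep)^{-n/2}$. Then $\int f\to1$. Let $\tilde f$ be the density of its image under the hash. By (\ref{eq:siegel}),
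\[
\E\int\tilde f^2=\int f^2+2^{-n(r+r')}\,\E\sum_{\ve t\ne\ve0}\int f(\ve u)f(\ve u+\ve t)\,d\ve u=\int f^2+\frac{(\int f)^2}L.
\]
The Cauchy--Schwarz inequality gives $\E\int\big|\tilde f-\frac1L\int f\big|\le(L\int f^2)^{1/2}$. For small $\varepsilon$ this tends to zero by (\ref{eq:rr}), uniformly in $\boldsymbol\xi_{ki}$. We sum over the finitely many pairs $(k,i)$, and may then analyze decoding in the ideal system.

\subsubsection*{Decoding at Receiver $k$}
When it reaches layer $i$, the receiver holds $\ve y=\ve x_{ki}+\boldsymbol\xi_{ki}+\ve z'$. Here $\ve z'$ collects the noise and all lower layers, and is Gaussian with variance $M$. The vector
\[
\ve u_{ki}-\gamma_{ki}\ve y=(1-\gamma_{ki})\ve x_{ki}-\gamma_{ki}\ve z'
\]
is Gaussian with variance $pM/(p+M)$, and is independent of the lattice and labels.

The receiver looks for a point of $\ve d_{ki}+\Lambda_i$ with the known auxiliary label, within squared distance $n(1+\varepsilon)pM/(p+M)$ of $\gamma_{ki}\ve y$. The true point qualifies with probability tending to one. A ball of radius $\sqrt{nt}$ has volume at most $(2\pi et)^{n/2}$. So, by (\ref{eq:siegel}) and (\ref{eq:rr}), the expected number of other such points tends to zero. The receiver reads off the message label. Subtracting $\ve u_{ki}$ leaves a signal of the same form for layer $i-1$.

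\subsubsection*{Decoding at Receiver $0$}
When it reaches interference layer $i\ge1$, the receiver holds $\sum_{k\ge1}\ve x_{ki}$ plus independent Gaussian noise of variance $F_i$. It has decoded the primary layers $j>i$. It therefore knows that this sum lies in the coset
\[
\sum_{k:\,p_{ki}>0}(\ve d_{ki}-\gamma_{ki}\boldsymbol\xi_{ki})+\Lambda_i.
\]
The linear MMSE estimate of the sum has error variance $V_iF_i/(V_i+F_i)<\sigma_i^2$, so the same ball argument recovers the sum. After subtracting it, the receiver decodes primary layer $i$ in independent Gaussian noise of variance $F_i-q_i$. This gives (\ref{eq:R0}).

A union bound over the decoding steps shows that the error probability tends to zero. An input whose energy exceeds $nQ_k$ is replaced by zero, which happens with vanishing probability. Fixing a good realization of all the randomness other than the messages and the noise gives a deterministic code.

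\end{document}
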